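# Exact and Stable Mean-Covariance Projections for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Popescu's projection property states that every distribution with the projected mean and covariance is the linear image of a distribution with the full mean and covariance. We determine how close this preimage can be to a given reference distribution. For a positive definite covariance matrix, any square-integrable reference and any positive definite quadratic transport cost, we give an exact formula for the minimal cost. This identifies the linear image of a mean-covariance set intersected with a 2-Wasserstein ball. The original property is the case of infinite radius.

For references with the prescribed moments and the Mahalanobis metric, we then find the sharp modulus of the projection property in every Wasserstein order $p$. A perturbation of size $\delta$ of a $k$-dimensional projection of $\mathbb R^n$, $1\le k<n$, that preserves its mean and covariance can be lifted at cost at most $\sqrt2\,\delta$ if $p=2$. If $1\le p<2$, the worst-case cost is asymptotic to $(2\delta)^{1/2}\min(k,n-k)^{1/4}$ as $\delta\to0$. If $p>2$, no uniform bound exists. As an application, we express worst-case spectral portfolio risk, for square-integrable spectra, as an $n$-dimensional convex program.

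## 1 Introduction

A decision maker with utility $u$ chooses $x$ from a set $\mathcal P$ and receives $x'R$, where $R$ is a random vector in $\mathbb R^n$. If all that is known is that $R$ has mean $\mu$ and covariance $\Sigma$, written $R\sim(\mu,\Sigma)$, the robust problem is

$$(G)\qquad \sup_{x\in\mathcal P}\ \inf_{R\sim(\mu,\Sigma)}E[u(x'R)].$$

Popescu [11, Theorem 1] proved that, for an $n\times k$ matrix $A$ of rank $k$, every law with mean $A'\mu$ and covariance $A'\Sigma A$ is the law of $A'R$ for some $R\sim(\mu,\Sigma)$. The inner problem in $(G)$ is therefore univariate.

A portfolio manager usually also has a reference model $R_0$, such as the sample from which the moments were estimated. She may wish to disregard distributions that are far from it. For a positive definite matrix $Q$, put $|v|_Q^2=v'Qv$ and

$$\mathcal F_\varepsilon=\{R\sim(\mu,\Sigma):\ E|R-R_0|_Q^2\le\varepsilon^2\text{ for some coupling with }R_0\}.$$

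Her problem is

$$(G_\varepsilon)\qquad \sup_{x\in\mathcal P}U_\varepsilon(x),\qquad U_\varepsilon(x)=\inf_{R\in\mathcal F_\varepsilon}E[u(x'R)].$$

To make this problem univariate, one needs to know which laws of $x'R$ can be reached *near* $R_0$. Surjectivity does not answer this question.

Each constraint in $\mathcal F_\varepsilon$ is well understood separately. Yu, Li, Schuurmans and Szepesvári [14] extended Popescu's theorem to symmetric, unimodal and log-concave families. Nguyen, Shafiee, Filipović and Kuhn [10] allowed the moments to range over a Gelbrich ball. Mao, Wang and Wu [9] and Aolaritei, Lanzetti, Chen and Dörfler [1] showed that surjective linear maps send Wasserstein balls onto Wasserstein balls.

The constraints have also been combined. Gao and Kleywegt [5] studied robust optimization with both a Wasserstein and a second-moment constraint. Bernard, Pesenti and Vanduffel [2] bounded distortion risk measures over univariate laws with given mean and variance in a Wasserstein ball. The work closest to ours is that of Liu, Vanduffel, Xia and Yao [8], who extend these univariate bounds and apply them to a portfolio problem over a multivariate set of the form $\mathcal F_\varepsilon$.

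Intersecting the two known univariate images always gives a set that contains the image of $\mathcal F_\varepsilon$. We show that the containment can be strict. To our knowledge, neither the exact image nor the size of the gap has been determined before.

**Contributions and Structure.** Throughout, $\Sigma$ is positive definite and $1\le k<n$.

Section 2 computes the image of $\mathcal F_\varepsilon$ under $A'$, for any $Q$ and any square-integrable $R_0$ (Theorem 1). It consists of the laws with the projected moments that lie in an explicit family of $k$-dimensional Wasserstein balls.

Section 3 assumes $R_0\sim(\mu,\Sigma)$ and $Q=\Sigma^{-1}$. It replaces surjectivity by a sharp quantitative statement in every Wasserstein order (Theorem 2). The behavior is Lipschitz at $p=2$, Hölder with exponent $1/2$ below $2$, and unbounded above $2$. At $p=2$ we obtain the best constant for each finitely supported reference.

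Section 4 applies these results to portfolio problems, Section 5 treats total variation, and Section 6 concludes.

## 2 The Robust Objective

Call a random vector, or its law, *standard* if it has mean zero and identity covariance. Couplings may use additional independent randomness. We write $\|H\|_p=(E|H|^p)^{1/p}$, with the usual meaning for $p=\infty$, and $W_p$ for the Euclidean Wasserstein distance. Basic facts about couplings can be found in [13].

Put $l=n-k$. The matrix $\Sigma^{1/2}A(A'\Sigma A)^{-1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $O$, and set

$$Z=(X,Y)=O'\Sigma^{-1/2}(R-\mu)\in\mathbb R^k\times\mathbb R^l .$$

Then $R\sim(\mu,\Sigma)$ if and only if $Z$ is standard, and $X=(A'\Sigma A)^{-1/2}A'(R-\mu)$ is the standardized projection. A *lift* of a standard law $\nu$ on $\mathbb R^k$ is a standard law on $\mathbb R^n$ under which $X\sim\nu$. Popescu's theorem says that lifts exist.

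For a square-integrable reference $R_0$, define

$$V=(V_1,V_2)=O'\Sigma^{1/2}Q(R_0-ER_0),\qquad S=E[V_2V_2'],\qquad c_0=\operatorname{tr}(Q\Sigma)+E|R_0-\mu|_Q^2 .$$

Expanding the square gives, for every $R\sim(\mu,\Sigma)$,

$$E|R-R_0|_Q^2=c_0-2E\langle X,V_1\rangle-2E\langle Y,V_2\rangle. \tag{1}$$

For a $k\times l$ matrix $T$, let

$$\psi(T)=\operatorname{tr}\Big[\big(S^{1/2}(I+T'T)S^{1/2}\big)^{1/2}\Big].$$

This is the sum of the singular values of the matrix obtained by stacking $S^{1/2}$ on $TS^{1/2}$, so $\psi$ is convex. Finally, for a square-integrable $H$ in $\mathbb R^k$, let

$$\Gamma(\nu,H)=\max_{\text{couplings with }X\sim\nu}E\langle X,H\rangle=\tfrac12\big(k+E|H|^2-W_2^2(\nu,\operatorname{law}H)\big).$$

**Theorem 1 (Exact Projection Property near a Reference).** *Let $R_0$ be square-integrable, $Q$ positive definite and $\nu$ a standard law on $\mathbb R^k$. The minimum of $E|R-R_0|_Q^2$, over all $R\sim(\mu,\Sigma)$ with $X\sim\nu$ and all couplings, is attained and equals*

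$$c_0-2\inf_{T\in\mathbb R^{k\times l}}\big\{\Gamma(\nu,V_1+TV_2)+\psi(T)\big\}. \tag{2}$$

*Hence $\nu$ is the standardized projection of a member of $\mathcal F_\varepsilon$ if and only if*

$$\Gamma(\nu,V_1+TV_2)+\psi(T)\ \ge\ \kappa:=\tfrac12(c_0-\varepsilon^2)\qquad\text{for all }T. \tag{3}$$

Each condition in (3) bounds the distance from $\nu$ to one linear image of the reference. For $\varepsilon=\infty$ the conditions disappear, and we recover Popescu's theorem. The first step of the proof is a constrained form of the classical argument behind Gelbrich's bound [6]. The second uses the variational formula for a matrix square root, as in [3].

**Proof:**

*Step 1: the best $Y$ for a given coupling.* Fix a coupling of $X\sim\nu$ with $R_0$, and put

$$a=E\langle X,V_1\rangle,\qquad C=E[XV_2'].$$

The residual $\bar V=V_2-C'X$ is centered and uncorrelated with $X$. Its covariance is $S-C'C$. Let $d_j$ be the eigenvalues of this matrix and $e_j$ corresponding orthonormal eigenvectors. If $(X,Y)$ is standard, the Cauchy–Schwarz inequality gives

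$$E\langle Y,V_2\rangle=\sum_jE[(e_j'Y)(e_j'\bar V)]\le\sum_j\sqrt{d_j}.$$

Take $e_j'Y=e_j'\bar V/\sqrt{d_j}$ when $d_j>0$, and independent random signs for the remaining coordinates. Then $(X,Y)$ is standard and equality holds.

The couplings of $\nu$ with $R_0$ form a convex, weakly compact set. The map to $(a,C)$ is affine. It is also continuous, because the marginals are fixed and square-integrable. Its range $\mathcal K$ is therefore convex and compact. By (1), the minimum in the theorem is attained and equals

$$c_0-2\max_{(a,C)\in\mathcal K}\big\{a+\operatorname{tr}(S-C'C)^{1/2}\big\}. \tag{4}$$

*Step 2: linearization.* For $K\succeq0$,

$$\operatorname{tr}K^{1/2}=\inf_{\Lambda\succ0}\tfrac12\operatorname{tr}(\Lambda^{-1}K+\Lambda). \tag{5}$$

For one inequality, expand the squared Frobenius norm of $\Lambda^{-1/2}K^{1/2}-\Lambda^{1/2}$. For the other, take $\Lambda=(K+\tau I)^{1/2}$ and let $\tau\downarrow0$.

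Put $J=I+T'T$ and apply (5) to $J^{1/2}SJ^{1/2}$, which has the same eigenvalues as $S^{1/2}JS^{1/2}$. After replacing $\Lambda$ by $J^{1/2}\Lambda J^{1/2}$, we obtain

$$\psi(T)=\inf_{\Lambda\succ0}\tfrac12\operatorname{tr}(\Lambda^{-1}S+\Lambda+\Lambda T'T).$$

For fixed $\Lambda$, the minimum over $T$ of $\operatorname{tr}(T'C)+\frac12\operatorname{tr}(T\Lambda T')$ is $-\frac12\operatorname{tr}(\Lambda^{-1}C'C)$. Interchanging the two infima and using (5) again yields

$$\inf_T\{\operatorname{tr}(T'C)+\psi(T)\}=\operatorname{tr}(S-C'C)^{1/2}. \tag{6}$$

*Step 3: minimax.* The function $a+\operatorname{tr}(T'C)+\psi(T)$ is affine in $(a,C)\in\mathcal K$, and convex and continuous in $T$. Sion's theorem [12] allows us to interchange the maximum in (4) with the infimum in (6). Since

$$a+\operatorname{tr}(T'C)=E\langle X,V_1+TV_2\rangle,$$

the resulting inner maximum is $\Gamma(\nu,V_1+TV_2)+\psi(T)$. This proves (2), and (3) follows because the minimum is attained. $\square$

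We call $R_0\sim(\mu,\Sigma)$, $Q=\Sigma^{-1}$ the *Mahalanobis setting*. In this setting, $V$ is the standardized reference $Z_0=(X_0,Y_0)$. Moreover $S=I$, $c_0=2n$ and $|R-R_0|_Q=|Z-Z_0|$.

For $y\neq0$, write $\mu_y=y'\mu$ and $\sigma_y^2=y'\Sigma y$. Let $\nu_y$ be the law of $(y'R_0-\mu_y)/\sigma_y$, and let $c(x,y)=x'\Sigma y/(\sigma_x\sigma_y)$ be the correlation of two portfolios.

**Proposition 1.** *In the Mahalanobis setting, let $x\ne0$. A standard law $\nu$ on $\mathbb R$ is the law of $(x'R-\mu_x)/\sigma_x$ for some $R\in\mathcal F_\varepsilon$ if and only if*

$$W_2^2(\nu,\nu_y)\le4-(4-\varepsilon^2)\,c(x,y)\qquad\text{whenever }c(x,y)>0. \tag{7}$$

*Consequently, for any $u$ for which the expectations are defined, $U_\varepsilon(x)$ is the infimum of $E[u(\mu_x+\sigma_xX)]$ over standard $X$ whose law satisfies (7).*

**Proof:**

Take $A=x$. Write $O'\Sigma^{1/2}y=(s,w)$, so that $c=c(x,y)=s/|(s,w)|$. As $y$ ranges over the vectors with $c>0$, the row vector $T=w'/s$ ranges over all of $\mathbb R^{1\times l}$. We have

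$$X_0+TY_0=\frac{y'R_0-\mu_y}{c\,\sigma_y},\qquad \psi(T)=n-2+\frac1c .$$

Thus (3) reads $\big(2-\frac12W_2^2(\nu,\nu_y)\big)/c\ge2-\varepsilon^2/2$, which is (7). $\square$

The choice $y=x$ gives the expected constraint $W_2(\nu,\nu_x)\le\varepsilon$. The other choices account for the cost of restoring the covariances between $x'R$ and the remaining portfolios. Any two standard laws on $\mathbb R$ satisfy $W_2^2\le2$, so (7) is void once $\varepsilon\ge\sqrt2$. We then recover [11, Proposition 1].

## 3 Sharp Stability of the Projection

We remain in the Mahalanobis setting. Let $P_0$ be the law of $(X_0,Y_0)$ and $\nu_0$ the law of $X_0$. For a standard law $\nu$ on $\mathbb R^k$, define

$$\delta_p=W_p(\nu,\nu_0),\qquad D_p=\inf\{W_p(P,P_0):P\text{ is a lift of }\nu\}.$$

Clearly $D_p\ge\delta_p$. The *modulus* of the projection property is

$$\omega_p(t)=\sup\{D_p:\ P_0,\nu\text{ standard},\ \delta_p\le t\}.$$

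Put $m=\min(k,l)$ and $g=E[Y_0\mid X_0]$. Let $\lambda\in[0,1]$ be the largest eigenvalue of $E[gg']$. It vanishes exactly when the regression of $R_0$ on $A'R_0$ is affine.

**Theorem 2 (Sharp Quantitative Projection Property).** *Let $1\le k<n$, and let $P_0$ and $\nu$ be standard laws on $\mathbb R^n$ and $\mathbb R^k$.*

*(a) For $p=2$, an optimal lift exists and*

$$D_2\le\sqrt{1+\lambda}\;\delta_2\le\sqrt2\,\delta_2 .$$

*For every finitely supported $P_0$, the constant $\sqrt{1+\lambda}$ is the smallest one valid for all $\nu$. If in addition distinct atoms of $P_0$ have distinct projections, then $D_2=\sqrt2\,\delta_2>0$ for some $\nu$.*

*(b) For $1\le p<2$, we have $D_p^2\le2\sqrt m\,\delta_p+\delta_p^2$. Moreover, for $0<t\le\sqrt m$,*

$$2\sqrt m\,t-t^2\ \le\ \omega_p(t)^2\ \le\ 2\sqrt m\,t+t^2 .$$

*(c) For $2<p\le\infty$, we have $\omega_p(t)=\infty$ for every $t>0$, even if only finitely supported laws are allowed.*

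By part (a), the image of $\mathcal F_\varepsilon$ lies between the standard laws within distance $\varepsilon/\sqrt{1+\lambda}$ of $\nu_0$ and those within distance $\varepsilon$. For an empirical reference with distinct projected observations, the full factor $\sqrt2$ is needed. The geometry behind this factor is the familiar one of rotating an orthonormal frame, here in $L^2$. The construction in part (b) is a regularized version of a Householder reflection.

**Proof:**

*Part (a), upper bound.* Existence follows from Theorem 1. Formula (4) becomes

$$D_2^2=\min\Big\{E|X-X_0|^2+2\big(l-\operatorname{tr}(I_l-C'C)^{1/2}\big)\Big\},\qquad C=E[XY_0'], \tag{8}$$

where the minimum is over couplings of $X\sim\nu$ with $Z_0$.

Couple $X$ and $X_0$ optimally, and make $X$ and $Y_0$ conditionally independent given $X_0$. With $G=E[XX_0']$, we have $\delta_2^2=2(k-\operatorname{tr}G)$. Since $E[X_0g']=0$,

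$$C=E[Xg']=E[(X-GX_0)g'].$$

The covariance of $X-GX_0$ is $I-GG'$, and $E[gg']\preceq\lambda I$. By Cauchy–Schwarz, $CC'\preceq\lambda(I-GG')$.

Let $\gamma_i\in[0,1]$ be the singular values of $G$. Monotonicity of eigenvalues and concavity of the square root give

$$\operatorname{tr}(I_k-CC')^{1/2}\ge\sum_i\sqrt{1-\lambda+\lambda\gamma_i^2}\ge\sum_i(1-\lambda+\lambda\gamma_i)\ge(1-\lambda)k+\lambda\operatorname{tr}G .$$

The matrices $C'C$ and $CC'$ have the same nonzero eigenvalues, so

$$l-\operatorname{tr}(I_l-C'C)^{1/2}=k-\operatorname{tr}(I_k-CC')^{1/2}\le\lambda(k-\operatorname{tr}G).$$

Substituting in (8) gives $D_2^2\le(1+\lambda)\delta_2^2$.

*Part (a), sharpness.* Let $P_0$ be finitely supported. The case $\lambda=0$ follows from $D_2\ge\delta_2$, so assume $\lambda>0$. Let $v$ be a unit eigenvector of $E[gg']$ for $\lambda$, and put $f=v'g/\sqrt\lambda$. This is a standard function of $X_0$, uncorrelated with $X_0$, and $E[fY_0]=\sqrt\lambda\,v$.

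For small $\alpha>0$, obtain $X$ from $X_0$ by replacing its first coordinate $X_{0,1}$ with $X_{0,1}\cos\alpha+f\sin\alpha$. Its law $\nu$ is standard. Define $\beta\in(0,\alpha]$ by $\sin\beta=\sqrt\lambda\sin\alpha$. With $e_1$ the first coordinate vector of $\mathbb R^k$, put $T=-(\tan\beta)\,e_1v'$. Then

$$C=(\sin\beta)\,e_1v',\qquad \psi(T)=l-1+\frac1{\cos\beta}.$$

Let $d$ be the least distance between distinct values of $X_0$. For small $\alpha$, both $|X-X_0|$ and $|TY_0|$ are less than $d/4$ almost surely. As $X$ is a function of $X_0$, it is then the point of the support of $\nu$ nearest to $X_0$, and also the point nearest to $X_0+TY_0$. Both couplings are therefore optimal, and

$$\delta_2^2=2-2\cos\alpha,\qquad \Gamma(\nu,X_0+TY_0)=k-1+\cos\alpha-\tan\beta\sin\beta .$$

Formula (2) now gives

$$D_2^2\ge(2-2\cos\alpha)+(2-2\cos\beta).$$

The ratio of the right side to $\delta_2^2$ tends to $1+\lambda$ as $\alpha\downarrow0$. If distinct atoms have distinct projections, then $g=Y_0$, $\lambda=1$ and $\beta=\alpha$. The ratio is then exactly $2$.

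*Spikes.* In the remaining parts, a *$\tau$-spike* is a vector $\zeta$ with independent coordinates, each equal to $\pm\tau^{-1/2}$ with probability $\tau/2$ each, and to $0$ otherwise. It is standard. As $\tau\downarrow0$, $\|\zeta\|_p$ tends to $0$ for $p<2$ and to $\infty$ for $p>2$.

*Part (b), upper bound.* If $\delta=\delta_p$ is zero, then $P_0$ is a lift. Otherwise, couple $X\sim\nu$ with $Z_0$ so that $\Delta=X-X_0$ satisfies $\|\Delta\|_p=\delta$. Put

$$M=E[X\Delta'],\qquad C=E[XY_0']=E[\Delta Y_0'].$$

Since $X$ and $X_0$ are standard, $M+M'=E[\Delta\Delta']\succeq0$. Hence $M+sI$ is invertible for every $s>0$. Define

$$N=(M+sI)^{-1}C,\qquad Y_1=Y_0-N'(\Delta+sX).$$

Then $EY_1=0$ and $E[XY_1']=C-(M+sI)N=0$. We also have

$$E[(\Delta+sX)Y_0']=(1+s)(M+sI)N,$$

$$E[(\Delta+sX)(\Delta+sX)']=(1+s)(M+M')+s^2I .$$

When the covariance of $Y_1$ is expanded, the terms containing $M$ cancel, leaving

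$$E[Y_1Y_1']=I-s(2+s)N'N. \tag{9}$$

The left side is positive semidefinite. Thus the operator norm of $N$ is at most $\vartheta=(s(2+s))^{-1/2}$. Since $N$ has rank at most $m$,

$$\|N'X\|_p\le\|N'X\|_2\le\sqrt m\,\vartheta .$$

Write $(X,Y_1)-Z_0=(\Delta,-N'\Delta)-(0,sN'X)$ and use $\sqrt{1+\vartheta^2}=(1+s)\vartheta$. This gives

$$\|(X,Y_1)-Z_0\|_p\le\vartheta\big((1+s)\delta+s\sqrt m\big).$$

At $s=\delta/\sqrt m$, the right side equals $(2\sqrt m\,\delta+\delta^2)^{1/2}$.

It remains to restore the variance lost in (9). Take an independent $\tau$-spike $\zeta$ in $\mathbb R^l$, and set

$$Y=Y_1+\big(s(2+s)N'N\big)^{1/2}\zeta .$$

Then $(X,Y)$ is standard and $\|Y-Y_1\|_p\le\|\zeta\|_p$. Letting $\tau\downarrow0$ proves the bound on $D_p$, and with it the upper bound on $\omega_p$.

*Part (b), lower bound.* A hat will denote the first $m$ coordinates of a vector. Let $\xi$ be uniform on $\{-1,1\}^m$, and let $\zeta$ be an independent $\tau$-spike in $\mathbb R^m$. For $0<\alpha<\pi/2$, set

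$$\hat X_0=\xi\cos\alpha+\zeta\sin\alpha,\qquad \hat Y_0=-\xi\sin\alpha+\zeta\cos\alpha .$$

Fill any remaining coordinates with independent signs. Then $P_0$ is standard. If $\nu$ is uniform on $\{-1,1\}^k$, then

$$\delta_p\le\sqrt m(1-\cos\alpha)+\|\zeta\|_p .$$

Couple any lift $Z=(X,Y)$ of $\nu$ with $Z_0$, and put $L=\hat X\sin\alpha+\hat Y\cos\alpha$. The same combination of the coordinates of $Z_0$ equals $\zeta$, so $|L-\zeta|\le|Z-Z_0|$. Since $Z$ is standard and $|\hat X|=\sqrt m$,

$$m\sin\alpha=E\langle\hat X,L\rangle\le\sqrt m\,\big(E|Z-Z_0|+E|\zeta|\big).$$

Hence $D_p\ge\sqrt m\sin\alpha-E|\zeta|$.

Given $0<t_1<t$, choose $\alpha$ with $\sqrt m(1-\cos\alpha)=t_1$, and let $\tau\downarrow0$. We obtain

$$\omega_p(t)^2\ge m\sin^2\alpha=2\sqrt m\,t_1-t_1^2 .$$

Now let $t_1\uparrow t$.

*Part (c).* It suffices to treat $k=l=1$. Indeed, appending independent signs to $P_0$ and $\nu$ does not increase $\delta_p$, and every lift in the larger space restricts to a lift in the plane.

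Fix $t,K>0$. Choose a scalar spike $\chi$ with $\|\chi\|_p>K+1$. Then choose $0<\alpha<\pi/2$ with $(1+\|\chi\|_\infty)\sin\alpha\le t$. Let $\xi$ be a random sign and $\zeta$ a scalar $\tau$-spike, with $\chi,\xi,\zeta$ independent. Set

$$X_0=\zeta\cos\alpha+\xi\sin\alpha,\qquad Y_0=-\zeta\sin\alpha+\xi\cos\alpha,$$

$$\nu=\operatorname{law}(\zeta\cos\alpha+\chi\sin\alpha).$$

Both $P_0$ and $\nu$ are standard and finitely supported, and $\delta_p\le t$.

Suppose that $D_p<K$ along a sequence $\tau\downarrow0$. Choose lifts and couplings with $\|Z-Z_0\|_p\le K$, and put

$$L_1=X\cos\alpha-Y\sin\alpha,\qquad L_2=X\sin\alpha+Y\cos\alpha .$$

Then $\|L_1-\zeta\|_p\le K$ and $\|L_2-\xi\|_p\le K$. Let $p'<2$ be the exponent conjugate to $p$. Because $EL_1^2=E\zeta^2=1$,

$$E(L_1-\zeta)^2=2E[\zeta(\zeta-L_1)]\le2K\|\zeta\|_{p'}\longrightarrow0 .$$

Thus $L_1\to0$ in probability. Also $X\to\chi\sin\alpha$ in law. It follows that

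$$L_2=\frac{X-L_1\cos\alpha}{\sin\alpha}\longrightarrow\chi\quad\text{in law}.$$

But $\|L_2\|_p\le K+1$, and this bound is preserved under convergence in law. This contradicts the choice of $\chi$. Hence $\omega_p(t)\ge K$, and $K$ was arbitrary. $\square$

## 4 Applications in Portfolio Management

The proofs of the two propositions in this section are in the Appendix.

### 4.1 When One Ball Suffices

We first ask when the constraint $y=x$ in (7) implies all the others. Call $R_0$ *elliptical* if the law of $\Sigma^{-1/2}(R_0-\mu)$ is invariant under orthogonal maps.

**Proposition 2.** *In the Mahalanobis setting, fix $x\ne0$. The conditions (7) are equivalent to $W_2(\nu,\nu_x)\le\varepsilon$, for all standard $\nu$ and all $\varepsilon\ge0$, if and only if $E[R_0\mid x'R_0]$ is affine in $x'R_0$. This holds for every $x\neq0$ if and only if $R_0$ is elliptical.*

For an elliptical reference, $\nu_x$ does not depend on $x$. Then $U_\varepsilon(x)$ depends only on $(\mu_x,\sigma_x)$, and $(G_\varepsilon)$ is a bi-criteria problem of the kind studied in [11, Section 3]. For every other reference, there are a portfolio and a radius for which the single ball contains unattainable laws.

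### 4.2 Spectral Risk and CVaR

Let $q_L$ denote the quantile function of a loss $L$. A spectral risk measure has the form

$$\rho(L)=\int_0^1\gamma(r)\,q_L(r)\,dr,$$

where $\gamma\ge0$ is non-decreasing and has integral one. Assume that $\eta^2=\int_0^1\gamma^2-1$ is finite. For conditional value at risk (CVaR) with tail probability $\alpha$, we have $\eta^2=(1-\alpha)/\alpha$.

**Proposition 3.** *Let $R_0$ and $Q$ be as in Theorem 1, let $\varepsilon<\infty$, and assume that $\mathcal F_\varepsilon$ is nonempty. For $x\neq0$, construct $V$ and $\psi$ from $A=-x$, and write $H_{s,w}=sV_1+w'V_2$. Then*

$$\sup_{R\in\mathcal F_\varepsilon}\rho(-x'R)=-\mu_x+\sigma_x\inf_{s>0,\ w\in\mathbb R^{n-1}}\Big\{\sqrt{\eta^2+EH_{s,w}^2+2\rho(H_{s,w})}+s\psi(w'/s)-s\kappa\Big\},$$

*and the expression in braces is convex in $(s,w)$. In the Mahalanobis setting, this value equals*

$$-\mu_x+\inf_{y:\,x'\Sigma y>0}\Big\{\sigma_x\sqrt{\eta^2+\sigma_y^2+2\mu_y+2\rho(-y'R_0)}+\sigma_x\sigma_y-\big(2-\tfrac{\varepsilon^2}2\big)x'\Sigma y\Big\}. \tag{10}$$

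Formula (10) requires only the nominal risk of an auxiliary portfolio $y$. Letting $y\to0$ gives the upper bound $-\mu_x+\eta\sigma_x$. This is the worst case without a reference, obtained in [11] for CVaR and in [7] for spectral measures.

**Example 1.** Let $n=2$, $\mu=0$, $\Sigma=Q=I$ and $x=(1,0)$. Let $-R_0$ be uniform on the three points of length $\sqrt2$ at angles $30^\circ$, $150^\circ$ and $270^\circ$. Let $\rho$ be CVaR with tail probability $1/3$. Choose $\varepsilon>0$ small enough that there are angles $0<\theta<\bar\theta<30^\circ$ with

$$4-4\cos\theta=\varepsilon^2=2-2\cos\bar\theta .$$

Rotating the three points clockwise by $\theta$ gives a member of $\mathcal F_\varepsilon$ with risk $\sqrt2\cos(30^\circ-\theta)$.

This is the exact worst case. To see this, let $e$ be the unit vector at angle $30^\circ$, and take $y$ at angle $-\theta$. Then $\rho(-y'R_0)=\sqrt2\,e'y$, and the expression in (10) is

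$$|\sqrt2\,e+y|+|y|-2y_1\cos\theta .$$

Choose the length of $y$ so that $\sqrt2\,e+y$ has angle $\theta$. The expression then equals $\sqrt2\cos(30^\circ-\theta)$.

In contrast, the single ball $W_2(\nu,\nu_x)\le\varepsilon$ contains the projection of the reference rotated by $\bar\theta$. Its risk is $\sqrt2\cos(30^\circ-\bar\theta)$, which is strictly larger. The additional constraints in (7) therefore affect the optimal value, even for CVaR.

## 5 An Extension to Total Variation

In total variation, the projection property holds without any loss.

**Proposition 4.** *For every standard $P_0$ on $\mathbb R^n$ and every standard $\nu$ on $\mathbb R^k$, there is a lift $P$ of $\nu$ with $d_{TV}(P,P_0)=d_{TV}(\nu,\nu_0)$.*

**Proof:**

We may assume $t=d_{TV}(\nu,\nu_0)>0$. Write the Jordan decomposition as $\nu-\nu_0=t(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures. They have the same finite first and second moments, and $t\nu_-\le\nu_0$.

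Let $P_-$ have first marginal $\nu_-$ and the same conditional law of $Y$ given $X$ as $P_0$. Then $tP_-\le P_0$. Under $P_-$, let $b+BX$ be a least-squares affine predictor of $Y$, with residual covariance $K$.

Let $P_+$ be the law of $(\tilde X,\,b+B\tilde X+K^{1/2}\xi)$, where $\tilde X\sim\nu_+$ and $\xi$ is independent and standard. Then $P_+$ and $P_-$ have the same first and second moments. Consequently $P=P_0+t(P_+-P_-)$ is a lift of $\nu$, with $d_{TV}(P,P_0)\le t$. The reverse inequality follows by taking marginals. $\square$

## 6 Conclusions

The mean-covariance projection property has an exact counterpart near any square-integrable reference, under quadratic transport costs. In the Mahalanobis setting, its modulus is linear for $p=2$, of square-root order for $1\le p<2$, and infinite for $p>2$. We identified the optimal leading constant in both finite regimes. These results give an exact univariate description of the inner problem in $(G_\varepsilon)$, including for empirical references. They concern returns with unrestricted support and do not cover the non-negative case of [11, Section 5.2].

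## Appendix

**Proof of Proposition 2:** For fixed $x$, the stated equivalence means that $D_2=\delta_2$ for all standard $\nu$. An affine regression means that $g=0$, and Theorem 2(a) then gives $D_2=\delta_2$.

Conversely, assume that $D_2=\delta_2$ for all $\nu$. Let $\varphi$ be bounded and Lipschitz, and choose $t>0$ so that $r\mapsto r+t\varphi(r)$ is strictly increasing. Let $\nu$ be the law of the standardized version of $X_0+t\varphi(X_0)$.

A minimizer in (8) must couple $X$ and $X_0$ optimally and have $C=0$. On the line, the optimal quadratic coupling is unique and monotone [13]. Hence $X$ is the standardized version of $X_0+t\varphi(X_0)$ almost surely. The identity $C=0$ then gives $E[\varphi(X_0)Y_0]=0$. Since $\varphi$ was arbitrary, $g=0$.

The last assertion follows from Eaton's characterization [4]: an integrable vector $Z_0$ has an orthogonally invariant law if and only if $E[v'Z_0\mid w'Z_0]=0$ for all $w\ne0$ and all $v\perp w$. $\square$

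**Proof of Proposition 3:** Work in $L^2(0,1)$, and put $h=\gamma-1$. Let $\mathcal Q$ be the set of non-decreasing functions with integral zero and norm at most one. It is convex and weakly compact.

Standard laws on $\mathbb R$ correspond to the elements $q\in\mathcal Q$ of norm one. If $q$ is the quantile function of the standardized loss and $\nu$ is its law, then

$$\rho(-x'R)=-\mu_x+\sigma_x\langle q,h\rangle,\qquad \Gamma(\nu,H)=\langle q,q_H\rangle .$$

By Theorem 1, we must maximize $\langle q,h\rangle$ over $q\in\mathcal Q$ of norm one, subject to

$$\langle q,q_{H_{s,w}}\rangle+s\psi(w'/s)-s\kappa\ge0\qquad\text{for all }s>0,\ w. \tag{11}$$

The requirement $\|q\|=1$ can be dropped. Any two centered non-decreasing functions have non-negative inner product. Normalizing a nonzero feasible $q$ therefore preserves (11) and does not lower the objective. The point $q=0$ has objective zero, and every member of the nonempty set $\mathcal F_\varepsilon$ gives at least zero.

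The left side of (11) is positively homogeneous in $(s,w)$. It is also convex: the first term is a supremum, over couplings, of linear functions, and the second is the perspective of $\psi$. By homogeneity, our value is

$$\max_{q\in\mathcal Q}\ \inf_{s>0,\,w}\big\{\langle q,h+q_{H_{s,w}}\rangle+s\psi(w'/s)-s\kappa\big\}.$$

The expression is affine and weakly continuous in $q$, so Sion's theorem applies. The function $h+q_{H_{s,w}}$ is centered and non-decreasing. Hence

$$\max_{q\in\mathcal Q}\langle q,h+q_{H_{s,w}}\rangle=\|h+q_{H_{s,w}}\|=\sqrt{\eta^2+EH_{s,w}^2+2\rho(H_{s,w})}.$$

This proves the first formula. Its objective is a maximum of convex functions, and so is convex.

In the Mahalanobis setting,

$$s\psi(w'/s)-s\kappa=|(s,w)|-(2-\varepsilon^2/2)s .$$

Define $y$ by $(s,w)=-O'\Sigma^{1/2}y$. Then $H_{s,w}=-y'(R_0-\mu)$, $|(s,w)|=\sigma_y$ and $s=x'\Sigma y/\sigma_x$. Substitution gives (10). $\square$
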